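# One Head, One Number: A Short Proof that Transformers with Position Coupling Can Add

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho et al. (2024) proved that a 1-layer 2-head Transformer with coupled positions can add integers whose lengths are exponential in its embedding dimension. We give a short, self-contained proof of their theorem, for the same architecture and input format. After every digit is shifted by 5, a single weighted sum over two adjacent position IDs determines the next token, including the end of the sequence. One attention head computes this sum once nearly all of its attention is placed on the first token, and one inequality controls the softmax error. The proof also yields a stronger statement: a fixed model with *one head, four embedding dimensions and four ReLU neurons* adds operands of every length.

## 1 Introduction

Integer addition is a standard test of whether a Transformer can handle inputs longer than those it was trained on. *Position coupling* (Cho et al., 2024; see also McLeish et al., 2024) helps greatly on this task by giving digits of equal significance a common position ID. The main theoretical support for the method is Theorem 5.1 of Cho et al. (2024): in embedding dimension \(d\ge21\), a 1-layer 2-head decoder can add operands with up to \(2^{\lfloor(d-17)/2\rfloor}-2\) digits.

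Their proof is long, largely because attention *averages* whereas addition needs *sums*. The number of relevant tokens changes near both ends of the response, and the softmax denominator changes with it. They therefore work out two attention matrices, bound the errors in three attention outputs case by case, and build separate networks for digits and for stopping. This suggests a question: *can the whole computation be carried by one number?*

We show that it can. Table 1 compares the two constructions.

| | Cho et al. (2024) | This paper |
|---|---|---|
| Attention heads | 2 | 1 |
| Numbers computed by attention | 3 | 1 |
| Softmax error analysis | by output and position | one inequality |
| ReLU neurons | 82 | 4 |
| Stopping | separate channel and subnetwork | read as the digit \(-1\) |
| Embedding dimension | \(2P+17\) | 4 |
| Operand length | at most \(2^P-2\) | arbitrary |

*Table 1: Two constructions of a 1-layer addition Transformer.*

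### 1.1 Summary of Contributions

- We give one scalar rule for all tokens of the response, including the stopping token (Section 3).
- We implement the rule with one head, which proves the theorem of Cho et al. at full strength (Section 4). The complete proof is Appendix B and uses no outside result.
- The same proof works with position embeddings in \(\{-1,0,1\}\), as in the original construction (Appendix C).

Appendix A discusses earlier work and the ideas borrowed from it.

## 2 Preliminaries

The setting is that of Cho et al. (2024).

### 2.1 Data Format and Position IDs

**Input Sequence.** Pad the operands with zeros to a common length \(\ell\ge1\), and pad their sum to length \(\ell+1\). Let \(a_k,b_k,c_k\) be the digits of significance \(10^k\) in the two operands and in the sum. The input is
\[
\$\;\; a_{\ell-1}\cdots a_0\;+\;b_{\ell-1}\cdots b_0\;=\;c_0\cdots c_\ell .
\]
The token \(\$\) marks both the beginning (BOS) and the end (EOS) of a sequence.

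**Coupled Position IDs.** Fix any starting ID \(s\ge1\). Digits of significance \(10^k\) have ID \(s+\ell-k\). The symbols \(+\) and \(=\) have ID \(s+\ell+1\), and BOS has ID 0. In particular, at most three tokens share an ID.

**Next-token Prediction.** At *step* \(k\in\{0,\dots,\ell+1\}\), the model sees the prefix ending in the *current token* \(\tau\). This token is \(=\) if \(k=0\) and \(c_{k-1}\) otherwise. Its ID is
\[
q=s+\ell+1-k\ge1.
\]
The model *solves the addition task* if it outputs \(c_k\) at each step \(k\le\ell\) and \(\$\) at step \(\ell+1\). Greedy decoding then generates the whole response.

### 2.2 Decoder-only Transformer Architecture

The \(i\)-th token is encoded as \(\mathbf x_i\in\mathbb R^d\), the sum of its token embedding and its position embedding. With one head, the causal attention layer and its residual connection compute
\[
\mathbf y_j=\mathbf x_j+
\frac{\sum_{i\le j}e^{\langle \mathbf K\mathbf x_i,\mathbf Q\mathbf x_j\rangle}\,\mathbf U\mathbf V\mathbf x_i}
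{\sum_{i\le j}e^{\langle \mathbf K\mathbf x_i,\mathbf Q\mathbf x_j\rangle}} .
\]
Each further head adds another such fraction. The output token is the arg-max of
\[
\mathbf W_{\rm out}\bigl(\mathbf y_j+\mathtt{FF}(\mathbf y_j)\bigr),
\]
where \(\mathtt{FF}\) has one hidden layer, biases, and the activation \(\phi(t)=\max\{t,0\}\). As in the original theorem, there are no normalization layers.

## 3 Shifted Digits: A Rule for the Next Token

Give each token a *value* in \([0,14]\):
\[
v(j)=j+5\quad(j=0,\dots,9),\qquad v(+)=5,\qquad v(=)=v(\$)=0 .
\]
At a given step, let \(S_p\) be the total value of the tokens in the prefix that have ID \(p\). Define
\[
z=S_{q-1}+\frac{S_q-2v(\tau)}{10}. \tag{1}
\]

**Lemma 3.1.** *At every step \(k\), we have \(z-\lfloor z\rfloor\in\{0.4,0.5\}\). If \(k\le\ell\), then \(\lfloor z\rfloor\in\{c_k,c_k+10,c_k+20\}\). If \(k=\ell+1\), then \(\lfloor z\rfloor=-1\).*

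The proof is in Appendix B.1. For example, the input \(\$653+049=2070\) gives the following.

| Current token | \(=\) | 2 | 0 | 7 | 0 |
|---|---|---|---|---|---|
| \(z\) | \(22.5\) | \(20.5\) | \(17.4\) | \(0.4\) | \(-0.5\) |
| Next token | 2 | 0 | 7 | 0 | \(\$\) |

**Why Shift by 5?** The shifts of two operand digits add up to 10, so they do not affect the output digit. In the second term of (1), they leave an offset of \(1/2\), which keeps \(z\) away from the integers. At the last step no operand digit has ID \(q\), so this offset becomes \(-1/2\) and signals EOS.

## 4 Theoretical Analysis on 1-layer Transformers

### 4.1 One Head Can Perform Additions of Any Length

**Theorem 4.1.** *There is a depth-1 one-head decoder-only Transformer with coupled positions, embedding dimension 4 and four hidden ReLU neurons that solves the addition task for every operand length \(\ell\ge1\) and every starting ID \(s\ge1\).*

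The proof is in Appendix B. The head gives unnormalized weight 1 to BOS, a small weight \(\varepsilon\) to ID \(q-1\), weight \(\varepsilon/10\) to ID \(q\), and negligible weight elsewhere. The softmax denominator is thus close to 1 at every step. Scaling the values by \(1/\varepsilon\) produces \(S_{q-1}+S_q/10\) up to a small error, and the residual connection supplies the rest of (1).

**Corollary 4.2** (Cho et al., 2024, Theorem 5.1). *For every \(d\ge21\), some depth-1 two-head decoder-only Transformer with coupled positions and embedding dimension \(d\) solves the addition task for all operand lengths up to \(2^{\lfloor(d-17)/2\rfloor}-2\).*

*Proof.* Pad the model of Theorem 4.1 with zero coordinates, and add a second head whose matrices are zero. ∎

### 4.2 Bounded Position Embeddings Suffice

Our position embedding has entries \(p\) and \(p^2\). The original theorem permits this, but the original construction has the additional feature of bounded embeddings and parameters of size \(O(d)\). Our proof can keep this feature.

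**Proposition 4.3.** *Let \(d\ge21\) and \(P=\lfloor(d-17)/2\rfloor\). A depth-1 one-head model of dimension \(d\) with four ReLU neurons solves all instances whose IDs are at most \(2^P\), using position embeddings in \(\{-1,0,1\}^d\) and parameters of size \(O(d)\). With \(s=1\), this covers every \(\ell\le2^P-2\).*

The proof is in Appendix C.

## 5 Conclusion

With coupled positions, the next token of a sum is determined by the integer part of one linear expression. A single head can evaluate that expression, which gives a short proof of the addition theorem of Cho et al. (2024).

**Limitations & Future Directions.** Like the original theorem, ours concerns expressivity in exact real arithmetic. Cho et al. also observed that their two attention patterns resemble those of trained models, and we make no such claim for our head. Whether training can find the one-head solution is a separate question.

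## Appendix A Related Works

**Constructions for Addition.** Cho et al. (2025) handle many operands using one layer, four heads and a scratchpad. Zhong and Andreas (2024) describe a low-dimensional two-layer adder that uses powers of ten in attention and finishes by universal approximation. Litzenberger (2026) builds a very small 10-digit adder whose attention accumulates a scalar running sum. As we recall them, hand-coded entries in the 10-digit AdderBoard challenge (Papailiopoulos et al., 2026) also use a single head, ReLU pairs for reduction modulo 10, and a parabolic readout. We claim none of these devices as new.

**Tools for Constructing Transformers.** Cordonnier et al. (2020) use quadratic attention scores to express convolutions. Lookup through the features \(p,p^2\) and comparison through ReLUs are standard; see Yang et al. (2025). A first token that absorbs attention is called an attention sink (Xiao et al., 2024). Holding the softmax denominator nearly constant with a dominant term is also a known idea, used for example by Giannou et al. (2023).

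**Comparison with Cho et al. (2024).** We take from them the recovery of the carry from \(a_{k-1}+b_{k-1}-c_{k-1}\), and the use of BOS as an attention target with numerical value zero. Their feed-forward layer already forms an unshifted analogue of (1) from the outputs of two heads. Our simplification has two parts. First, one head with a dominant sink forms this sum directly, so the attention analysis needs no case distinction. Second, the shift by 5 makes the same sum detect EOS.

## Appendix B Formal Construction of the One-head Addition Transformer

This appendix proves Theorem 4.1.

**Organization of the Proof.** We first verify the arithmetic rule (B.1). We then define the encoding (B.2), approximate \(z\) by attention (B.3), reduce it modulo 10 (B.4), and read off its integer part (B.5). No parameter depends on \(\ell\) or \(s\).

### B.1 Input Sequence: Proof of Lemma 3.1

Let \(\gamma_k\in\{0,1\}\) be the carry into the digit of significance \(10^k\). Then \(\gamma_0=0\), \(\gamma_\ell=c_\ell\), and
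\[
a_k+b_k+\gamma_k=c_k+10\gamma_{k+1}\qquad(0\le k<\ell). \tag{2}
\]

Suppose that \(k\le\ell\). The tokens in the prefix with ID \(q-1\) are \(a_k,b_k\) if \(k<\ell\), and there are none if \(k=\ell\). Hence
\[
S_{q-1}+\gamma_k=
\begin{cases}
c_k+10\gamma_{k+1}+10,&k<\ell,\\
c_k,&k=\ell .
\end{cases}
\]
The tokens with ID \(q\) are \(+\) and \(=\) if \(k=0\), and are \(a_{k-1},b_{k-1},c_{k-1}\) otherwise. So \(S_q-2v(\tau)\) equals \(5\) in the first case and \(a_{k-1}+b_{k-1}-c_{k-1}+5\) in the second. By (2),
\[
\frac{S_q-2v(\tau)}{10}-\gamma_k=
\begin{cases}
0.5,&k=0,\\
0.5-\gamma_{k-1}/10,&k\ge1 .
\end{cases}
\]
These two displays add up to \(z\). The first is its integer part and the second is its fractional part, as claimed.

If \(k=\ell+1\), then \(S_{q-1}=0\) and \(S_q=v(\tau)=c_\ell+5\). Thus \(z=-(c_\ell+5)/10\in\{-0.5,-0.6\}\). ∎

### B.2 Encoding Function

Embed a token \(\sigma\) as \((-v(\sigma)/5,0,0,0)\). Embed an ID \(p\ge1\) as \((0,1,p,p^2)\), and ID 0 as zero. Then BOS is encoded as the zero vector, and every other token as
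\[
\bigl(-v(\sigma)/5,\;1,\;p,\;p^2\bigr).
\]
The Transformer block will change only the first coordinate.

### B.3 Transformer Block: Causal Attention Layer

Let \(\varepsilon=10^{-4}\) and
\[
w(t)=\varepsilon^{\,t^2}(\varepsilon/10)^{(t-1)^2},
\qquad\text{so that}\qquad w(1)=\varepsilon,\quad w(0)=\varepsilon/10 .
\]
Since \(\log w(q-p)\) is a quadratic polynomial in \(p\) and \(q\), it equals \((1,p,p^2)\,\mathbf B\,(1,q,q^2)^\top\) for a constant \(3\times3\) matrix \(\mathbf B\). Set
\[
\mathbf K=\begin{pmatrix}\mathbf 0&\mathbf I_3\end{pmatrix},\qquad
\mathbf Q=\begin{pmatrix}\mathbf 0&\mathbf B\end{pmatrix},\qquad
\mathbf V=(-5/\varepsilon,0,0,0),\qquad
\mathbf U=(1,0,0,0)^\top .
\]
The current token then gives unnormalized weight 1 to BOS and \(w(q-p)\) to each token with ID \(p\ge1\). The map \(\mathbf V\) sends the encoding of \(\sigma\) to \(v(\sigma)/\varepsilon\).

Call a token *far* if its ID is not in \(\{0,q-1,q\}\). For an integer \(t\notin\{0,1\}\), we have \(w(t)\le\varepsilon^m\) with \(m=t^2+(t-1)^2\ge5\). Each \(m\) arises from at most two values of \(t\), and each ID belongs to at most three tokens. Therefore
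\[
\text{total weight of the far tokens}\;\le\;6\sum_{m\ge5}\varepsilon^m\;\le\;\varepsilon^2. \tag{3}
\]

Put \(A=S_{q-1}+S_q/10\). Since every \(S_p\) lies in \([0,42]\), we have \(0\le A\le47\). BOS has value zero, so it contributes neither to \(A\) nor to the attention numerator. After the residual connection, the first coordinate at the current token is therefore
\[
y=-\frac{v(\tau)}5+\frac{A+E}{1+T}.
\]
Here \(E\) is the contribution of the far tokens, and \(T\) is the total weight of all tokens other than BOS. By (3),
\[
0\le E\le14\varepsilon,\qquad 0\le T\le3\varepsilon+\tfrac{3}{10}\varepsilon+\varepsilon^2\le4\varepsilon .
\]
Since \(z=A-v(\tau)/5\), we obtain
\[
|y-z|=\frac{|E-AT|}{1+T}\le14\varepsilon+47\cdot4\varepsilon<0.1. \tag{4}
\]
By Lemma 3.1, \(\lfloor y\rfloor=\lfloor z\rfloor\) and the fractional part of \(y\) lies in \((0.3,0.6)\).

### B.4 Transformer Block: Token-wise Feed-forward Layer

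The function \(r(t)=\phi(4t)-\phi(4t-1)\) equals 0 for \(t\le0\) and 1 for \(t\ge1/4\). Using four neurons and the residual connection, replace \(y\) by
\[
x=y-10\,r(y-10)-10\,r(y-20).
\]
Because the fractional part of \(y\) exceeds \(1/4\), this subtracts exactly 10 for each of the thresholds 10 and 20 that \(y\) exceeds. So \(x\) is not an integer, and Lemma 3.1 gives
\[
\lfloor x\rfloor=
\begin{cases}
c_k,&k\le\ell,\\
-1,&k=\ell+1 .
\end{cases} \tag{5}
\]

### B.5 Decoding Function

Number the tokens \(\$,0,1,\dots,9,+,=\) by \(j=-1,0,1,\dots,11\), in this order. Let row \(j\) of \(\mathbf W_{\rm out}\) be \((j,-j(j+1)/2,0,0)\). The final vector is \((x,1,q,q^2)\), so the logits satisfy
\[
L_j=jx-\frac{j(j+1)}2,\qquad L_j-L_{j-1}=x-j .
\]
They increase strictly up to \(j=\lfloor x\rfloor\) and decrease strictly afterwards. By (5), the unique arg-max is \(c_k\) at each step \(k\le\ell\) and \(\$\) at step \(\ell+1\). This proves Theorem 4.1. ∎

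## Appendix C Construction with Bounded Position Embeddings

This appendix proves Proposition 4.3. It is not needed for Theorem 4.1 or Corollary 4.2.

We replace squared distance by Hamming distance. Choose distinct vectors \(\mathbf u_0,\dots,\mathbf u_{2^P}\in\{\pm1\}^{P+1}\) such that consecutive ones differ in exactly one coordinate. An initial segment of the reflected Gray code has this property. (That code lists a cube inductively, by traversing one facet and then the opposite facet in reverse.)

Embed ID \(p\ge1\) as \((0,1,\mathbf u_p,\mathbf u_{p-1})\), and ID 0 as zero. This uses \(2P+4\le d\) coordinates. Let \(\varepsilon=\min\{10^{-4},1/P\}\). For positive IDs, take the key and the query to be
\[
(P+1,-\mathbf u_p)
\qquad\text{and}\qquad
\frac{\log\varepsilon}{2}\,(1,\mathbf u_q)+\frac{\log(\varepsilon/10)}{2}\,(1,\mathbf u_{q-1}).
\]
Both are linear in the encoding, and BOS again has weight 1. Writing \(h\) for Hamming distance, a token with ID \(p\ge1\) has weight
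\[
\varepsilon^{\,h(\mathbf u_p,\mathbf u_q)}(\varepsilon/10)^{h(\mathbf u_p,\mathbf u_{q-1})}.
\]
This equals \(\varepsilon\) for \(p=q-1\) and \(\varepsilon/10\) for \(p=q\). Summed over all vertices of the cube in place of \(\mathbf u_p\), the expression factors by coordinates into \(1.1\varepsilon(1+\varepsilon^2/10)^P\). Since \(e^t-1\le2t\) on \([0,1]\), the far tokens have total weight at most
\[
3\cdot1.1\varepsilon\bigl((1+\varepsilon^2/10)^P-1\bigr)\le0.66\,P\varepsilon^3\le\varepsilon^2 .
\]
This is the bound in (3). The remainder of Appendix B holds for any \(0<\varepsilon\le10^{-4}\), and its readout uses only the first two coordinates. We may therefore keep the token embedding, \(\mathbf V\), \(\mathbf U\), \(\mathtt{FF}\) and \(\mathbf W_{\rm out}\), with the new \(\varepsilon\) and padded with zeros. Every parameter has size \(O(P+1/\varepsilon)=O(d)\). ∎
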